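\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}
\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
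\newcommand{\cO}{\mathcal O}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Slide}{Slide}
\DeclareMathOperator{\Map}{Map}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{\bf Distributionally Robust Optimization with Fewer JKO Steps:\\ Sliding Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often the worst-case distribution must be updated in distributionally robust optimization with a nonsmooth, weakly convex loss. Zhu, Zhu and Xie reach an $\varepsilon$-stationary point with $\cO(\varepsilon^{-4})$ subgradient calls and $\cO(\varepsilon^{-4}\log(1/\varepsilon))$ inexact Jordan--Kinderlehrer--Otto (JKO) steps. We reduce the second, more expensive count by polynomial factors, while keeping the subgradient count and the $\cO(\varepsilon)$ accuracy of each step. For the relative entropy discrepancy, $\cO(\varepsilon^{-2})$ steps suffice with no further assumption. For the Wasserstein discrepancy and a loss with smoothness of order $r\ge2$ in the data alone, $\cO(\varepsilon^{-4r/(2r-1)})$ steps suffice, which is $\cO(\varepsilon^{-8/3})$ for $r=2$. We prove that this rate is optimal among deterministic, dimension-free methods. Without either kind of structure, the complexity of zero-respecting methods is $\Theta(\varepsilon^{-4})$ JKO steps, even if subgradient calls are free.
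\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) trains a decision model against the least favorable distribution (LFD) near a reference distribution $\bP$; see \cite{KSW} for a survey. We consider its penalized form
\begin{equation}\label{P}\tag{P}
\min_{\phi\in\Phi}\max_{\Q\in\cP_2}\ \cH(\phi,\Q):=\E_{\xi\sim\Q}[\ell(\phi,\xi)]-\lambda\cD(\Q,\bP),
\end{equation}
where $\Phi\subseteq\R^m$ is closed and convex, the data $\xi$ lie in $\R^d$, and $\bP$ has a finite second moment. The main examples of the discrepancy $\cD$ are the Wasserstein cost $\frac12\cW_2^2$ and the relative entropy $\KL$.

Zhu, Zhu and Xie \cite{ZZX} solve \eqref{P} by combining subgradient steps in $\phi$ with inexact Jordan--Kinderlehrer--Otto (JKO) steps \cite{JKO},
\begin{equation}\label{eq:jko}
\Q^+\approx\argmax_{\Q'\in\cP_2}\Big\{\cH(\phi,\Q')-\frac1{2\gamma}\cW_2^2(\Q',\Q)\Big\}.
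\end{equation}
Their main complexity theorem \cite[Theorem 3.12]{ZZX} treats losses that are Lipschitz and $\rho$-weakly convex in $\phi$ and $\rho$-weakly concave in $\xi$. For $\lambda>\rho$ and $\gamma>36/(\lambda-\rho)$, it gives an $\varepsilon$-stationary point after $\cO(\varepsilon^{-4})$ subgradient calls and $\cO(\varepsilon^{-4}\log(1/\varepsilon))$ JKO steps of accuracy $\cO(\varepsilon)$. Li and Pan \cite{LP} have since shown that the first count is optimal, already for losses that do not depend on $\xi$. Their bound says nothing about the second count, which dominates the cost because every JKO step retrains a transport map.

The faster guarantees we know of require joint smoothness. If $\nabla\ell$ is Lipschitz in $(\phi,\xi)$, then $\cO(\varepsilon^{-2})$ updates of the distribution suffice \cite[Theorem 4.5]{ZZX}, \cite{CXZZ}; see also \cite{XZ} for updates by gradient flow samplers. The standard methods for weakly convex minimax problems \cite{JNJ,RLLY} make at least one dual update per primal subgradient, and so inherit the $\varepsilon^{-4}$ barrier. Recent work does count different oracles separately, but for convex--concave problems with smooth or bilinear coupling \cite{LRS,Pod,NG}.

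In this paper, we show that nonsmoothness in $\phi$ need not be paid for in JKO steps. The table lists our bounds on the number of steps. Every upper bound is attained with $\cO(\varepsilon^{-4})$ subgradient calls and steps of accuracy $\cO(\varepsilon)$, and none depends on $m$ or $d$. In every row, the bound available from \cite{ZZX} is $\cO(\varepsilon^{-4}\log(1/\varepsilon))$.

\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Upper bound & Lower bound (Theorem \ref{thm:lower})\\
\midrule
$\cD=\KL$ & $\varepsilon^{-2}$ (Theorem \ref{thm:lazy}) & none claimed\\
$\cD=\frac12\cW_2^2$, order $r\ge2$ in $\xi$ & $\varepsilon^{-4r/(2r-1)}$ (Theorem \ref{thm:smooth}, Proposition \ref{prop:sim}) & $\varepsilon^{-4r/(2r-1)}$, deterministic\\
General case & $\varepsilon^{-4}$ (Theorem \ref{thm:lazy}) & $\varepsilon^{-4}$, zero-respecting\\
\bottomrule
\end{tabular}
\end{center}

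Both polynomial improvements start from the observation that the difference $\ell(\phi',\cdot)-\ell(\phi,\cdot)$ is uniformly of size $\|\phi'-\phi\|$. For the relative entropy, this implies that an outdated LFD loses only $\cO(\|\phi'-\phi\|^2)$ in value. For a loss that is smooth in $\xi$, interpolation shows that the gradient of the difference is of size $\|\phi'-\phi\|^{1-1/r}$. The two players are therefore coupled in a H\"older continuous way, although no mixed derivative is assumed to exist.

The algorithms exploit this with known tools. The parameter updates are a variant of Lan's gradient sliding \cite{Lan}, analyzed through the Moreau envelope as in Davis and Drusvyatskiy \cite{DD}. The second algorithm runs a variant of Antipin's extraproximal method \cite{Ant} inside a proximal point loop as in \cite{RLLY}, and absorbs the H\"older term as in Nesterov's universal methods \cite{Nes15}. The lower bounds apply the zero-chain and resisting oracle techniques \cite{NY,CDHS} to new instances, in which a monotone front can advance only through JKO steps.

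\subsection{Organization}
Section \ref{sec:frame} states the assumptions and the sliding subroutine. Section \ref{sec:lazy} treats the relative entropy and the general case. Sections \ref{sec:smooth} and \ref{sec:impl} treat losses that are smooth in the data. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} lists what remains open. Basic facts and all proofs are in the appendices.

\subsection{Notation}
We write $\cP_2$ for the distributions on $\R^d$ with finite second moment and $\cP_2^{ac}$ for those that have a density. The norm of $L^2(\nu)$ is $\|\cdot\|_\nu$. For $\nu\in\cP_2^{ac}$, the optimal transport map from $\nu$ to $\Q$ is $T_\nu^{\Q}$. We set $\cT_\nu:=\{T_\nu^\Q:\Q\in\cP_2\}$ and $\cW_\nu(\Q,\Q'):=\|T_\nu^\Q-T_\nu^{\Q'}\|_\nu$. For a real number $t$, let $t_+:=\max\{t,0\}$. For a sequence $s=(s_k)_{k=0}^{K-1}$, let $|s|$ be its Euclidean norm.

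\section{Sliding Algorithmic Framework}\label{sec:frame}

The following conditions are Assumptions 2.2 and 3.7 of \cite{ZZX}, together with that paper's standing requirement that the inner maximum is attained.

\begin{assumption}\label{ass:main}
Let $\rho>0$ and $\mu:=\lambda-\rho>0$.
\begin{itemize}
\item[{\rm(i)}] Each $\ell(\cdot,\xi)$ is $\rho$-weakly convex and $L$-Lipschitz on $\Phi$. Each $\ell(\phi,\cdot)$ is $\rho$-weakly concave, upper semicontinuous and bounded above.
\item[{\rm(ii)}] $\cD(\cdot,\bP)$ is $1$-strongly convex along generalized geodesics centered at some $\nu\in\cP_2^{ac}$, and each $\cH(\phi,\cdot)$ attains a finite maximum at some $\Q^*(\phi)$.
\end{itemize}
\end{assumption}

The convexity in (ii) holds for $\frac12\cW_2^2$ with $\nu=\bP\in\cP_2^{ac}$, and for $\KL$ when $\bP$ is $1$-strongly log-concave \cite[Proposition 3.5]{ZZX}. We use three derived quantities:
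\begin{itemize}
\item {\bf Value function and gap:} $\cV(\phi):=\max_\Q\cH(\phi,\Q)$ and $\cG(\phi,\Q):=\cV(\phi)-\cH(\phi,\Q)$;
\item {\bf Moreau envelope:} $\cV_{1/2\rho}(\phi):=\min_{x\in\Phi}\{\cV(x)+\rho\|x-\phi\|^2\}$, with minimizer $\hat\phi$;
\item {\bf Initial error:} $\Delta:=\cV(\phi_0)-\inf_\Phi\cV+\cG(\phi_0,\Q_0)$, or any upper bound on it. We assume that it is finite.
\end{itemize}
As in \cite{ZZX}, a point $\phi\in\Phi$ is \emph{$\varepsilon$-stationary} if $\|\nabla\cV_{1/2\rho}(\phi)\|\le\varepsilon$, and a method succeeds if one of its iterates is $\varepsilon$-stationary. A \emph{subgradient call} at $(\phi,\Q)$ returns $\zeta$ with $\|\zeta\|\le L$ and
\begin{equation}\label{eq:subgrad}
\cH(x,\Q)\ge\cH(\phi,\Q)+\langle\zeta,x-\phi\rangle-\tfrac\rho2\|x-\phi\|^2\qquad(x\in\Phi).
\end{equation}

Both of our methods freeze the distribution for $J$ subgradient calls at a time, using the next subroutine. Each of its minimizations is one projection onto $\Phi$.

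\begin{algorithm}[H]
\caption{$\Slide(\Q,u_0,b,z)$, with parameters $A\ge4\rho$ and $J\in\mathbb N$}\label{alg:slide}
\begin{algorithmic}
\STATE {\bf Input:} distribution $\Q$, points $u_0,z\in\Phi$, weight $b\in\{0,2\rho\}$
\STATE $\sigma:=A+b-\rho$ and $q(u):=\frac b2\|u-z\|^2+\frac A2\|u-u_0\|^2$
\FOR{$j=1$ {\bf to} $J$}
\STATE $\zeta_j:=$ subgradient at $(u_{j-1},\Q)$
\STATE $u_j:=\argmin_{u\in\Phi}\{\langle\zeta_j,u\rangle+q(u)+\frac{J\sigma-\rho}2\|u-u_{j-1}\|^2\}$
\ENDFOR
\STATE {\bf Return} $(\bar u,u_J)$, where $\bar u$ averages $u_1,\dots,u_J$ with weights proportional to $(1+1/J)^{j-1}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Sliding inequality]\label{lem:slide}
Suppose that Assumption \ref{ass:main}{\rm(i)} holds and $\cH(\cdot,\Q)$ is finite. Let $\delta>0$ and
\[
J:=\Big\lceil\frac{4L^2}{A\delta}\Big\rceil,\qquad C:=A+\frac{\sigma}{(1+1/J)^J-1}\in[A,2A+\rho].
\]
Then $h:=\cH(\cdot,\Q)+\frac b2\|\cdot-z\|^2$ satisfies, for all $u\in\Phi$,
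\begin{equation}\label{eq:slide}
h(\bar u)-h(u)+\frac A2\|\bar u-u_0\|^2\le\frac C2\|u-u_0\|^2-\frac{C+b-\rho}2\|u-u_J\|^2+\delta .
\end{equation}
\end{lemma}

Both methods call the subroutine $\cO(A\Delta\varepsilon^{-2})$ times, with $\delta$ of order $\varepsilon^2/\rho$. Up to rounding, $A$ therefore cancels from the subgradient count. The task is to make $A$ as small as possible.

\section{Lazy JKO Scheme for the Least Favorable Distribution}\label{sec:lazy}

Our first method makes one JKO step per block of subgradient calls.

\begin{algorithm}[H]
\caption{Lazy JKO Scheme}\label{alg:lazy}
\begin{algorithmic}
\STATE {\bf Input:} $\phi_0$, $\Q_0$, step size $\gamma>0$
\FOR{$k=0$ {\bf to} $K-1$}
\STATE $\Q_{k+1}:=$ inexact JKO step \eqref{eq:jko} from $\Q_k$ at $\phi_k$
\STATE $(\bar\phi_k,\phi_{k+1}):=\Slide(\Q_{k+1},\phi_k,0,\phi_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Tracking the Gap}

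We measure inexactness through the slope
\[
|\partial\cH|(\phi,\Q):=\limsup_{\Q'\to\Q}\frac{(\cH(\phi,\Q')-\cH(\phi,\Q))_+}{\cW_2(\Q',\Q)}.
\]

\begin{definition}[Inexact JKO step]\label{def:jko}
A step from $\Q$ to $\Q^+$ at $\phi$ has \emph{accuracy} $\epsilon'$ if $\cH(\phi,\Q^+)$ is finite and $|\partial\cH|(\phi,\Q^+)\le\cW_2(\Q^+,\Q)/\gamma+\epsilon'$. It is \emph{monotone} if $\cH(\phi,\Q^+)-\frac1{2\gamma}\cW_2^2(\Q^+,\Q)\ge\cH(\phi,\Q)$.
\end{definition}

Assumption 3.9 of \cite{ZZX} asks instead for a strong subgradient $\Gamma$ of $-\cH(\phi,\cdot)$ at $\Q^+$ such that
\begin{equation}\label{eq:fo}
\big\|\Gamma+\gamma^{-1}(\id-T_{\Q^+}^{\Q})\big\|_{\Q^+}\le\epsilon'.
\end{equation}
We take $\Q^+\in\cP_2^{ac}$ to be part of \eqref{eq:fo}, so that the map in it is defined. Our definition asks for no more than this.

\begin{lemma}[Gap contraction]\label{lem:jko}
Steps satisfying \eqref{eq:fo} have accuracy $\epsilon'$. Exact steps are monotone and have accuracy $0$. Under Assumption \ref{ass:main}, a step of accuracy $\epsilon'$ satisfies
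\[
\sqrt{\cG(\phi,\Q^+)}\le\theta\sqrt{\cG(\phi,\Q)}+\epsilon'\sqrt{2/\mu},
\]
with $\theta=(\gamma\mu-1)^{-1}$ if $\gamma\mu>2$, and with $\theta=(1+\gamma\mu)^{-1/2}$ for any $\gamma>0$ if the step is monotone.
\end{lemma}

The next lemma bounds the growth of the gap while the distribution is frozen. Case (ii) rests on the mechanism of entropic smoothing \cite{Nes05}.

\begin{lemma}[Gap stability]\label{lem:stable}
Suppose that Assumption \ref{ass:main} holds and let $\delta>0$. The inequality
\begin{equation}\label{eq:stable}
\sqrt{\cG(\phi',\Q)}\le\sqrt{\cG(\phi,\Q)}+\sqrt\Lambda\,\|\phi'-\phi\|+\sqrt\delta
\end{equation}
holds for all $\phi,\phi',\Q$ with
\begin{itemize}
\item[{\rm(i)}] $\Lambda=L^2/(4\delta)$ in general;
\item[{\rm(ii)}] $\Lambda=L^2/(2\lambda)$ if $\cD=\KL$;
\item[{\rm(iii)}] $\Lambda=M^2/(2\mu)$ if $\ell(\phi',\cdot)-\ell(\phi,\cdot)$ is $M\|\phi'-\phi\|$-Lipschitz for all $\phi,\phi'$.
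\end{itemize}
\end{lemma}

\subsection{Oracle Complexity}

\begin{theorem}[Oracle complexity of the lazy scheme]\label{thm:lazy}
Suppose that Assumption \ref{ass:main} holds, and that $\gamma\mu>2$ or all steps are monotone. Let $0<\varepsilon\le\min\{L,\sqrt{\rho\Delta}\}$ and $\kappa:=1/(1-\theta)$. Run Algorithm \ref{alg:lazy} with
\[
\delta=\frac{\varepsilon^2}{432\kappa^2\rho},\qquad A=4\rho+52\kappa^2\Lambda,\qquad K=\Big\lceil\frac{128\kappa^2A\Delta}{\varepsilon^2}\Big\rceil,
\]
$J$ as in Lemma \ref{lem:slide}, and accuracy $\epsilon'=\sqrt{\mu\delta/2}=\Theta(\varepsilon)$. Then $\frac1K\sum_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2\le\varepsilon^2$. In cases {\rm(i)}, {\rm(ii)} and {\rm(iii)} of Lemma \ref{lem:stable}, the number $K$ of JKO steps is, respectively,
\[
\cO\Big(\frac{\rho L^2\Delta}{\varepsilon^4}\Big),\qquad
\cO\Big(\Big(\rho+\frac{L^2}\lambda\Big)\frac{\Delta}{\varepsilon^2}\Big),\qquad
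\cO\Big(\Big(\rho+\frac{M^2}\mu\Big)\frac{\Delta}{\varepsilon^2}\Big).
\]
The number of subgradient calls is $K+\cO(\rho L^2\Delta\varepsilon^{-4})$. The constants in these counts depend only on $\kappa$, and are absolute when $\gamma\mu\ge3$.
\end{theorem}

For $\cD=\KL$, the theorem saves a factor $\varepsilon^{-2}\log(1/\varepsilon)$ over \cite[Theorem 3.12]{ZZX}, under the same hypotheses and with the same oracle. Case (iii) gives the same saving for any admissible $\cD$ when the loss is a jointly smooth function plus a nonsmooth regularizer in $\phi$.

\begin{remark}[Arbitrary $\lambda$ for the relative entropy]
For monotone steps and $\cD=\KL$, the proof uses $\lambda>\rho$ only through the inequality $2\mu\cG\le|\partial\cH|^2$. The squared slope of the relative entropy is the relative Fisher information \cite[Section 10.4]{AGS}, so this is a log-Sobolev inequality for $\Q^*(\phi)\propto e^{\ell(\phi,\cdot)/\lambda}\bP$; compare \cite{LMSS}. Let $\bP$ be $1$-strongly log-concave with full support, and let each $\ell(\phi,\cdot)$ have oscillation at most $\omega$. The Bakry--\'Emery and Holley--Stroock theorems \cite[Chapter 5]{BGL} give the inequality with $\mu$ replaced by $\lambda e^{-\omega/\lambda}$. The $\cO(\varepsilon^{-2})$ bound then holds for every $\lambda>0$.
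\end{remark}

\section{Data Smoothness and Extraproximal Scheme}\label{sec:smooth}

We now assume smoothness in $\xi$. The loss remains only Lipschitz and weakly convex in $\phi$.

\begin{assumption}\label{ass:smooth}
Let $r>1$ be real and $p:=\lceil r\rceil-1$. Each $\ell(\phi,\cdot)$ is $p$ times differentiable, and $\|D_\xi^p\ell(\phi,\xi)-D_\xi^p\ell(\phi,\xi')\|\le\beta\|\xi-\xi'\|^{r-p}$ in operator norm.
\end{assumption}

The following lemma is an interpolation inequality of Landau--Kolmogorov type.

\begin{lemma}[H\"older coupling]\label{lem:holder}
Under Assumptions \ref{ass:main}{\rm(i)} and \ref{ass:smooth}, the function $\ell(\phi',\cdot)-\ell(\phi,\cdot)$ is Lipschitz with constant $M_r\|\phi'-\phi\|^{1-1/r}$, where $M_r:=3r\beta^{1/r}L^{1-1/r}$.
\end{lemma}

\begin{example}
The loss $\ell(\phi,\xi)=\sqrt{\phi^2+\sin^4\xi}$ satisfies both assumptions with $r=2$. For small $\xi$, the values of $\partial_\xi\ell$ at $0$ and at $\phi=\sin^2\xi$ differ by order $\sqrt\phi$. So the exponent $1/2$ is attained, and Lemma \ref{lem:stable}(iii) does not apply.
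\end{example}

We work with transport maps, in either of two forms.
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:main}(ii), let $\cT:=\cT_\nu$ and $\cL(\phi,T):=\cH(\phi,T_\#\nu)$.
\item[(b)] For $\cD=\frac12\cW_2^2$ and any $\bP\in\cP_2$, possibly discrete, let $\nu:=\bP$, $\cT:=L^2(\bP)$ and $\cL(\phi,T):=\E_{\xi\sim\bP}[\ell(\phi,T(\xi))-\frac\lambda2\|T(\xi)-\xi\|^2]$.
\end{itemize}
In both forms, $\cL(\phi,\cdot)$ is $\mu$-strongly concave on the convex set $\cT$, and its maximum is $\cV(\phi)$; see Appendix \ref{app:facts}. In the definition of $\Delta$, the initial gap now means $\cV(\phi_0)-\cL(\phi_0,T_0)$. A \emph{map step} is
\begin{equation}\label{eq:map}
\Map(\phi,T)\approx\argmax_{T'\in\cT}\Big\{\cL(\phi,T')-\frac B2\|T'-T\|_\nu^2\Big\}.
\end{equation}
It has accuracy $\epsilon'$ if the objective, restricted to $\cT$, has a supergradient of norm at most $\epsilon'$ at the output. Form (a) is the JKO step with $\cW_\nu$ in place of $\cW_2$. Form (b) is the problem by which \cite[Section 5]{ZZX} implements the JKO step. Section \ref{sec:impl} reduces form (b) to steps satisfying \eqref{eq:fo}.

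\begin{algorithm}[H]
\caption{Extraproximal Scheme}\label{alg:extra}
\begin{algorithmic}
\STATE {\bf Input:} $\phi_0$, $T_0$
\FOR{$k=0$ {\bf to} $K-1$}
\STATE $(x,T):=(\phi_k,T_k)$
\FOR{$i=1$ {\bf to} $I$}
\STATE $\tilde T:=\Map(x,T)$
\STATE $(\bar x,x^+):=\Slide(\tilde T_\#\nu,x,2\rho,\phi_k)$
\STATE $T^+:=\Map(\bar x,T)$, and then $(x,T):=(x^+,T^+)$
\ENDFOR
\STATE $(\phi_{k+1},T_{k+1}):=(x,T)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Oracle complexity under data smoothness]\label{thm:smooth}
Suppose that Assumptions \ref{ass:main}{\rm(i)} and \ref{ass:smooth} hold, and use form {\rm(a)} or {\rm(b)}. Let $0<\varepsilon\le\sqrt{\rho\Delta}$. Run Algorithm \ref{alg:extra} with $J,C$ as in Lemma \ref{lem:slide},
\begin{gather*}
\delta=\frac{\varepsilon^2}{600\rho},\qquad A=4\rho+\Big(\frac{(2\rho M_r^2/\mu)^r}{\delta}\Big)^{\frac1{2r-1}},\qquad B=\frac{\mu C}{2\rho},\\
I=\lceil 8C/\rho\rceil,\qquad K=\lceil32\rho\Delta/\varepsilon^2\rceil,
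\end{gather*}
and accuracy $\epsilon'=\sqrt{\mu\delta}=\Theta(\varepsilon)$. Then $\frac1K\sum_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2\le\varepsilon^2$. The number of map steps is
\[
2KI=\cO_r\bigg(\frac{\rho\Delta}{\varepsilon^2}\bigg[1+\Big(\frac{\beta^2L^{2r-2}}{\rho^{r-2}\mu^r\varepsilon^2}\Big)^{\frac1{2r-1}}\bigg]\bigg)=\cO\big(\varepsilon^{-\frac{4r}{2r-1}}\big),
\]
and the number of subgradient calls is $KI+\cO(\rho L^2\Delta\varepsilon^{-4})$.
\end{theorem}

\begin{remark}
The exponent is below $4$ for every $r>1$. It equals $8/3$ at $r=2$ and $12/5$ at $r=3$, and it tends to $2$ as $r\to\infty$. Its two limits are the exponents of the nonsmooth and the jointly smooth theorems of \cite{ZZX}.
\end{remark}

\section{Implementation of the Wasserstein-2 Map Step}\label{sec:impl}

For the Wasserstein discrepancy, the gain in Theorem \ref{thm:smooth} survives if only genuine JKO steps are available.

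\begin{prop}[Map steps from JKO steps]\label{prop:sim}
In form {\rm(b)}, suppose that each $\nabla_\xi\ell(\phi,\cdot)$ is $\beta$-Lipschitz and bounded in norm by $\beta$. Let $B\ge2\beta$ and $\epsilon'>0$. Then $j$ JKO steps satisfying \eqref{eq:fo}, with suitable centers and step sizes, yield a map step of accuracy $6\epsilon'+\beta(\beta/B)^j$. No other access to $\ell$ is needed.

Consequently, for such losses and small $\varepsilon$, the guarantee of Theorem \ref{thm:smooth} holds with $\cO(\varepsilon^{-4r/(2r-1)})$ steps satisfying \eqref{eq:fo} with $\epsilon'=\Theta(\varepsilon)$.
\end{prop}

This reduction uses small step sizes and manipulates transport maps between known distributions. Its purpose is to compare oracle models; in practice one would solve \eqref{eq:map} directly.

\section{Lower Bounds}\label{sec:lower}

Call an instance \emph{standard} if Assumption \ref{ass:main} holds with $\cD=\frac12\cW_2^2$, $\nu=\bP\in\cP_2^{ac}$, $\rho=1$, $\lambda=2$ and $L=5$, and if $\Delta\le1$ at $(\phi_0,\Q_0)=(0,\bP)$. A method knows $\bP$ and these constants. It accesses $\Phi$ by projections, and it accesses $\ell$ by subgradient calls and JKO steps with arbitrary $\gamma\in(0,\infty]$.

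For the general case, we adapt the zero-respecting methods of \cite{CDHS} to distributions.

\begin{definition}[Zero-respecting method]
Let $m=d=n$ and $\bP=\bP_1\otimes\dots\otimes\bP_n$. A vector has \emph{level} at most $k$ if its coordinates after the $k$th vanish. A distribution has level at most $k$ if it has the form $\Q'\otimes\bP_{k+1}\otimes\dots\otimes\bP_n$. A method is \emph{zero-respecting} if every vector and distribution that it submits or outputs has level at most the largest level among earlier oracle answers, which is initially $0$.
\end{definition}

When projections do not raise levels, as in our instance, Algorithm \ref{alg:lazy} and the algorithms of \cite{ZZX} are zero-respecting if started at $(0,\bP)$.

\begin{theorem}[Lower bounds on the number of JKO steps]\label{thm:lower}
Let $r\ge2$. There are constants $c_r,c>0$ such that the following hold for all sufficiently small $\varepsilon$.
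\begin{itemize}
\item[{\rm(i)}] Let $S\in\mathbb N$ be arbitrary. Consider a deterministic method that, in every dimension, makes at most $c_r\varepsilon^{-4r/(2r-1)}$ JKO or map steps, and at most $S$ other calls and outputs in total. Then none of its outputs is $\varepsilon$-stationary on some standard instance whose loss satisfies the smoothness conditions of Assumption \ref{ass:smooth} and Proposition \ref{prop:sim} with $\beta=1$. This remains true if a step at $\phi$ reveals the whole function $\ell(\phi,\cdot)$.
\item[{\rm(ii)}] There is a standard instance, with a choice of exact oracle answers, on which every zero-respecting method needs at least $c\varepsilon^{-4}$ JKO steps to output an $\varepsilon$-stationary point, however many other calls it makes.
\end{itemize}
\end{theorem}

Part (i) matches Theorem \ref{thm:smooth} for every $r\ge2$. Part (ii) matches the general case of Theorem \ref{thm:lazy}. For zero-respecting methods, a dimension-free polynomial improvement of \cite[Theorem 3.12]{ZZX} must therefore use further structure of the discrepancy or of the loss.

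\section{Conclusions}\label{sec:concl}

We have shown that nonsmooth DRO can need polynomially fewer JKO steps than subgradient calls, and we have determined the deterministic rate for Wasserstein DRO with data smoothness $r\ge2$. Several questions remain open. We do not know whether $\varepsilon^{-2}$ is optimal for the relative entropy, or whether Theorem \ref{thm:smooth} is sharp for $1<r<2$. Theorem \ref{thm:lower}(i) does not cover randomized methods, and Theorem \ref{thm:lower}(ii) covers only zero-respecting ones. Both use growing dimensions, so better rates may hold for fixed $d$.

\appendix

\section{Definitions and Basic Facts}\label{app:facts}

\paragraph{Weak convexity.} A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex, and $\rho$-weakly concave if $-h$ is $\rho$-weakly convex. Whether $\cH(\phi,\Q)$ is finite does not depend on $\phi$. When finite, $\cH(\cdot,\Q)$ is $\rho$-weakly convex and $L$-Lipschitz, and hence so is $\cV$. By \cite[Lemma 2.2]{DD}, $\nabla\cV_{1/2\rho}(\phi)=2\rho(\phi-\hat\phi)$. Using $\hat\phi$ as a candidate in the definition of $\cV_{1/2\rho}(\phi')$ gives
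\begin{equation}\label{eq:env}
\rho\|\hat\phi-\phi\|^2-\rho\|\hat\phi-\phi'\|^2\le\cV_{1/2\rho}(\phi)-\cV_{1/2\rho}(\phi').
\end{equation}
Along a sequence starting at $\phi_0$, the right-hand sides sum to at most $\cV(\phi_0)-\inf\cV\le\Delta$.

\paragraph{Generalized geodesics.} By Brenier's theorem, $\cT_\nu$ is the set of gradients of convex functions in $L^2(\nu)$, so it is convex. Also $\cW_2\le\cW_\nu$. The convexity in Assumption \ref{ass:main}(ii) means that $T\mapsto\cD(T_\#\nu,\bP)$ is $1$-strongly convex on $\cT_\nu$. Since $T\mapsto\E_\nu\ell(\phi,T)$ is $\rho$-weakly concave on $L^2(\nu)$, the function $\cL(\phi,\cdot)$ is $\mu$-strongly concave in both forms (a) and (b).

\paragraph{The Wasserstein value function.} In form (b), the strongly concave function $z\mapsto\ell(\phi,z)-\frac\lambda2\|z-\xi\|^2$ has a unique maximizer. This maximizer is Lipschitz in $\xi$, so it defines a map in $L^2(\bP)$ that maximizes $\cL(\phi,\cdot)$. Integrating against an optimal coupling of $\bP$ and $\Q$ shows that $\cH(\phi,\Q)\le\max_T\cL(\phi,T)$. Conversely, $\cL(\phi,T)\le\cH(\phi,T_\#\bP)$. Thus
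\begin{equation}\label{eq:pointwise}
\cV(\phi)=\max_T\cL(\phi,T)=\E_{\xi\sim\bP}\max_z\Big\{\ell(\phi,z)-\frac\lambda2\|z-\xi\|^2\Big\}.
\end{equation}

\paragraph{Strong subgradients.} A field $\Gamma\in L^2(\Q)$ is a strong subgradient of $F$ at $\Q$ if $F(\Q)$ is finite and $F((\id+v)_\#\Q)\ge F(\Q)+\langle\Gamma,v\rangle_\Q+o(\|v\|_\Q)$ for $v\in L^2(\Q)$.

\section{Proofs for Section \ref{sec:frame}}

\subsection*{Proof of Lemma \ref{lem:slide}}
The objective defining $u_j$ is $(J+1)\sigma$-strongly convex. With $t_j:=\|u_j-u_{j-1}\|$, this gives
\[
\langle\zeta_j,u_j-u\rangle+q(u_j)-q(u)\le\frac{J\sigma-\rho}2\big(\|u-u_{j-1}\|^2-t_j^2\big)-\frac{(J+1)\sigma}2\|u-u_j\|^2 .
\]
Lipschitz continuity and \eqref{eq:subgrad} give
\[
\cH(u_j,\Q)-\cH(u,\Q)\le\langle\zeta_j,u_j-u\rangle+2Lt_j+\frac\rho2\|u-u_{j-1}\|^2 .
\]
Since $J\sigma-\rho\ge JA/2$, we have $2Lt_j-\frac{J\sigma-\rho}2t_j^2\le4L^2/(JA)\le\delta$. Hence the convex function $f:=\cH(\cdot,\Q)+q$ satisfies
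\[
f(u_j)-f(u)\le\frac{J\sigma}2\Big(\|u-u_{j-1}\|^2-\big(1+\tfrac1J\big)\|u-u_j\|^2\Big)+\delta .
\]
Let $c:=(1+1/J)^J\ge2$. The weights $(1+1/J)^{j-1}$ sum to $J(c-1)$ and make the right side telescope. By Jensen's inequality,
\[
f(\bar u)-f(u)\le\frac{\sigma}{2(c-1)}\big(\|u-u_0\|^2-c\|u-u_J\|^2\big)+\delta .
\]
This is \eqref{eq:slide}, because $f=h+\frac A2\|\cdot-u_0\|^2$ and $\sigma c/(c-1)=C+b-\rho$. \qed

\section{Proofs for Section \ref{sec:lazy}}

\subsection*{Proof of Lemma \ref{lem:jko}}
Write $w:=\cW_2(\Q^+,\Q)$. Under \eqref{eq:fo}, take $v=T_{\Q^+}^{\Q'}-\id$ in the definition of a strong subgradient. This gives $|\partial\cH|(\phi,\Q^+)\le\|\Gamma\|_{\Q^+}\le w/\gamma+\epsilon'$. An exact step is monotone by comparison with $\Q'=\Q$. It has accuracy $0$ because, by optimality and the triangle inequality,
\[
\cH(\phi,\Q')-\cH(\phi,\Q^+)\le\frac{(w+\cW_2(\Q',\Q^+))^2-w^2}{2\gamma}.
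\]

Next we show that, whenever $\cG(\phi,\Q)$ is finite,
\begin{equation}\label{eq:pl}
\frac\mu2\cW_2^2(\Q,\Q^*(\phi))\le\cG(\phi,\Q)\le\frac1{2\mu}|\partial\cH|^2(\phi,\Q).
\end{equation}
We may assume that $\omega:=\cW_\nu(\Q,\Q^*(\phi))>0$. Let $\Q_t:=((1-t)T_\nu^\Q+tT_\nu^{\Q^*(\phi)})_\#\nu$. Strong concavity gives
\[
\cG(\phi,\Q)\ge\cH(\phi,\Q_t)-\cH(\phi,\Q)\ge t\,\cG(\phi,\Q)+\frac\mu2t(1-t)\omega^2 .
\]
The outer inequality yields $\cG\ge\frac\mu2t\omega^2$ for all $t<1$, which proves the first bound. Since $\cW_2(\Q_t,\Q)\le t\omega$, letting $t\to0$ shows that the slope is at least $\cG/\omega+\mu\omega/2\ge\sqrt{2\mu\cG}$. This proves the second.

Put $s:=\sqrt{\cG(\phi,\Q)}$, $s':=\sqrt{\cG(\phi,\Q^+)}$ and $e:=\epsilon'/\sqrt{2\mu}$. By \eqref{eq:pl},
\[
s'\le e+\frac{w}{\gamma\sqrt{2\mu}},\qquad w\le\sqrt{2/\mu}\,(s+s').
\]
So $s'\le e+(s+s')/(\gamma\mu)$, which gives $s'\le s/(\gamma\mu-1)+2e$ when $\gamma\mu>2$. For a monotone step, $w^2\le2\gamma(s^2-s'^2)$. If $s'>e$, it follows that
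\[
s^2\ge s'^2+\gamma\mu(s'-e)^2\ge(1+\gamma\mu)(s'-e)^2 .
\]
Thus $s'\le(1+\gamma\mu)^{-1/2}s+e$, and this is trivial if $s'\le e$. \qed

\subsection*{Proof of Lemma \ref{lem:stable}}
Let $t:=\|\phi'-\phi\|$ and $u:=\ell(\phi',\cdot)-\ell(\phi,\cdot)$, so that $|u|\le Lt$. For $\Q$ with finite gap,
\begin{equation}\label{eq:gapid}
\cG(\phi',\Q)=\cG(\phi,\Q)+\sup_{\Q'}\Big\{\int u\,\mathrm d(\Q'-\Q)-\cG(\phi,\Q')\Big\}.
\end{equation}
The supremum is at most $2Lt$. For $\Lambda=L^2/(4\delta)$, we have $2Lt=4\sqrt{\Lambda\delta}\,t\le(\sqrt\Lambda\,t+\sqrt\delta)^2$. This proves (i).

In the other two cases we claim that, for all $\Q'$,
\begin{equation}\label{eq:transport}
\Big|\int u\,\mathrm d(\Q'-\Q^*(\phi))\Big|\le2\sqrt\Lambda\,t\sqrt{\cG(\phi,\Q')}.
\end{equation}
In case (ii), the Gibbs measure proportional to $e^{\ell(\phi,\cdot)/\lambda}\bP$ lies in $\cP_2$, since the loss is bounded above. By the Gibbs variational principle it equals $\Q^*(\phi)$, and $\cG(\phi,\Q')=\lambda\KL(\Q',\Q^*(\phi))$. Pinsker's inequality bounds the left side of \eqref{eq:transport} by $Lt\sqrt{2\cG(\phi,\Q')/\lambda}$, as claimed. In case (iii), the left side is at most $Mt\,\cW_2(\Q',\Q^*(\phi))$, and \eqref{eq:pl} gives the claim.

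Apply \eqref{eq:transport} to both $\Q$ and $\Q'$ in \eqref{eq:gapid}, and use $2\sqrt\Lambda\,ts-s^2\le\Lambda t^2$. We obtain $\cG(\phi',\Q)\le(\sqrt{\cG(\phi,\Q)}+\sqrt\Lambda\,t)^2$. \qed

\subsection*{Proof of Theorem \ref{thm:lazy}}
Set
\[
a_k:=\|\bar\phi_k-\phi_k\|,\quad R_k:=\|\hat\phi_k-\phi_k\|,\quad s_k:=\sqrt{\cG(\phi_k,\Q_{k+1})},\quad t_k:=\sqrt{\cG(\bar\phi_k,\Q_{k+1})}.
\]
We first bound the gaps by the movement of the parameter. Taking $u=\bar\phi_k$ in \eqref{eq:slide} gives $\|\bar\phi_k-\phi_{k+1}\|^2\le a_k^2+4\delta/A$. Since $A\ge4\Lambda$, it follows that
\[
\sqrt\Lambda\,\|\phi_{k+1}-\phi_k\|\le2\sqrt\Lambda\,a_k+\sqrt\delta .
\]
Lemmas \ref{lem:jko} and \ref{lem:stable} now give
\[
s_0\le\sqrt\Delta+\sqrt\delta,\qquad s_{k+1}\le\theta s_k+2\sqrt\Lambda\,a_k+3\sqrt\delta,\qquad t_k\le s_k+\sqrt\Lambda\,a_k+\sqrt\delta .
\]
By the triangle inequality in $\R^K$, $(1-\theta)|s|\le\sqrt\Delta+2\sqrt\Lambda|a|+3\sqrt{K\delta}$. Hence $|t|\le\kappa(\sqrt\Delta+3\sqrt\Lambda|a|+4\sqrt{K\delta})$, and the Cauchy--Schwarz inequality gives
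\begin{equation}\label{eq:track}
|t|^2\le26\kappa^2\big(\Delta+\Lambda|a|^2+K\delta\big).
\end{equation}

By the definitions of $t_k$ and $\hat\phi_k$,
\[
\cH(\bar\phi_k,\Q_{k+1})-\cH(\hat\phi_k,\Q_{k+1})\ge\cV(\bar\phi_k)-t_k^2-\cV(\hat\phi_k)\ge\rho R_k^2-\rho a_k^2-t_k^2 .
\]
Taking $u=\hat\phi_k$ in \eqref{eq:slide} therefore yields
\[
\frac\rho2R_k^2\le\frac{C-\rho}2\big(R_k^2-\|\hat\phi_k-\phi_{k+1}\|^2\big)+t_k^2-\Big(\frac A2-\rho\Big)a_k^2+\delta .
\]
Sum over $k$, and use \eqref{eq:env}, \eqref{eq:track}, $C-\rho\le2A$ and $A/2-\rho\ge26\kappa^2\Lambda$. We get
\[
\frac\rho2|R|^2\le\frac{A\Delta}\rho+26\kappa^2\Delta+27\kappa^2K\delta\le\frac{8\kappa^2A\Delta}\rho+27\kappa^2K\delta .
\]
Consequently,
\[
\frac1K\sum_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2=\frac{4\rho^2|R|^2}K\le\frac{64\kappa^2A\Delta}K+216\kappa^2\rho\delta\le\varepsilon^2 .
\]
The three bounds on $K$ follow by inserting $\Lambda$. The number of subgradient calls is $KJ\le K+4KL^2/(A\delta)$, and $K/A=\cO(\Delta\varepsilon^{-2})$. \qed

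\section{Proofs for Section \ref{sec:smooth}}

\subsection*{Proof of Lemma \ref{lem:holder}}
Let $\omega:=L\|\phi'-\phi\|>0$. Fix $\xi$ and a unit vector $v$, and let $u(s):=\ell(\phi',\xi+sv)-\ell(\phi,\xi+sv)$. Then $|u|\le\omega$, and the Taylor polynomial $\pi$ of $u$ at $0$ of degree $p$ satisfies $|u(s)-\pi(s)|\le2\beta|s|^r$. For $t:=(\omega/\beta)^{1/r}$, we therefore have $|\pi|\le3\omega$ on $[-t,t]$. Bernstein's inequality $|\pi'(0)|\le(p/t)\max_{[-t,t]}|\pi|$ gives $|u'(0)|\le3r\beta^{1/r}\omega^{1-1/r}$. \qed

\subsection*{Auxiliary Lemmas for Algorithm \ref{alg:extra}}
Lemma \ref{lem:holder} implies that, for maps $T,T'$ at which $\cL$ is finite,
\begin{equation}\label{eq:mixed}
|\cL(x',T')-\cL(x,T')-\cL(x',T)+\cL(x,T)|\le M_r\|x'-x\|^{1-1/r}\|T'-T\|_\nu .
\end{equation}
Let $T^*(x)$ maximize $\cL(x,\cdot)$. For $z\in\Phi$ with proximal point $\hat z$, define
\[
F_z(x,T):=\cL(x,T)+\rho\|x-z\|^2,\qquad w(z):=(\hat z,T^*(\hat z)),\qquad \|(x,T)\|_*^2:=\|x\|^2+\frac\mu{2\rho}\|T\|_\nu^2 .
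\]
The function $F_z$ is $\rho$-strongly convex in $x$ and $\mu$-strongly concave in $T$.

\begin{lemma}[Lipschitz saddle point]\label{lem:saddle}
The point $w(z)$ is a saddle point of $F_z$, and $\|w(z)-w(z')\|_*\le2\|z-z'\|$.
\end{lemma}

\begin{proof}
Write $\hat T:=T^*(\hat z)$, which maximizes $F_z(\hat z,\cdot)$. For $x\in\Phi$ and $t\in(0,1)$, let $x_t:=\hat z+t(x-\hat z)$ and $T_t:=T^*(x_t)$. Since $\hat z$ minimizes $\max_TF_z(\cdot,T)$,
\[
F_z(\hat z,T_t)\le F_z(\hat z,\hat T)\le F_z(x_t,T_t)\le(1-t)F_z(\hat z,T_t)+tF_z(x,T_t).
\]
So $F_z(x,T_t)-F_z(\hat z,T_t)\ge0$. As $t\to0$,
\[
\frac\mu2\|T_t-\hat T\|_\nu^2\le\cV(x_t)-\cL(x_t,\hat T)\le2L\|x_t-\hat z\|\to0 .
\]
By \eqref{eq:mixed}, we conclude that $F_z(x,\hat T)\ge F_z(\hat z,\hat T)$. Thus $w(z)$ is a saddle point, and strong convexity and concavity give
\begin{equation}\label{eq:growth}
F_z(x,\hat T)-F_z(\hat z,T)\ge\frac\rho2\|(x,T)-w(z)\|_*^2 .
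\end{equation}
Apply this to $z$ at the point $w(z')$ and to $z'$ at the point $w(z)$, and add. The terms in $\cL$ cancel, leaving $\rho\|w(z)-w(z')\|_*^2\le2\rho\langle\hat z'-\hat z,z'-z\rangle$. The Lipschitz bound follows.
\end{proof}

\begin{lemma}[Inner contraction]\label{lem:inner}
With the parameters of Theorem \ref{thm:smooth},
\[
\|(\phi_{k+1},T_{k+1})-w(\phi_k)\|_*\le\tfrac1{16}\|(\phi_k,T_k)-w(\phi_k)\|_*+\sqrt{8\delta/\rho}.
\]
\end{lemma}

\begin{proof}
The objective $f$ in \eqref{eq:map} is $(B+\mu)$-strongly concave. Since $\epsilon's\le\delta+\mu s^2/4$ for all $s$, an output $T^\circ$ satisfies
\[
f(T')\le f(T^\circ)-\tfrac{B+\mu/2}2\|T'-T^\circ\|_\nu^2+\delta\qquad(T'\in\cT).
\]
Let $z:=\phi_k$ and $(\hat z,\hat T):=w(z)$, and consider one inner iteration. Test the first map step at $T^+$ and the second at $\hat T$:
\begin{align*}
\cL(x,T^+)-\cL(x,\tilde T)&\le\tfrac B2\|T^+-T\|_\nu^2-\tfrac B2\|T^+-\tilde T\|_\nu^2+\delta,\\
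\cL(\bar x,\hat T)-\cL(\bar x,T^+)&\le\tfrac B2\|\hat T-T\|_\nu^2-\tfrac B2\|T^+-T\|_\nu^2-\tfrac{B+\mu/2}2\|\hat T-T^+\|_\nu^2+\delta .
\end{align*}
With $t:=\|\bar x-x\|$, inequality \eqref{eq:mixed} and Young's inequality give
\[
\cL(\bar x,T^+)-\cL(x,T^+)-\cL(\bar x,\tilde T)+\cL(x,\tilde T)\le\tfrac B2\|T^+-\tilde T\|_\nu^2+\frac{M_r^2t^{2-2/r}}{2B}.
\]
The functions $\cL(\cdot,\tilde T)$ and $\cH(\cdot,\tilde T_\#\nu)$ differ by a constant. So Lemma \ref{lem:slide} gives
\[
F_z(\bar x,\tilde T)-F_z(\hat z,\tilde T)\le\tfrac C2\|\hat z-x\|^2-\tfrac{C+\rho}2\|\hat z-x^+\|^2-\tfrac A2t^2+\delta .
\]
The left sides of these four inequalities sum to $F_z(\bar x,\hat T)-F_z(\hat z,\tilde T)$, which is nonnegative by \eqref{eq:growth}. The choice of $A$ ensures that $A^{2-1/r}\delta^{1/r}\ge2\rho M_r^2/\mu$. Hence, by the weighted arithmetic--geometric mean inequality,
\[
\frac{M_r^2t^{2-2/r}}{2B}\le\frac{\rho M_r^2}{\mu A}t^{2-2/r}\le\Big(\frac A2t^2\Big)^{1-1/r}\delta^{1/r}\le\frac A2t^2+\delta .
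\]
Since $B=\frac\mu{2\rho}C$ and $B+\frac\mu2=\frac\mu{2\rho}(C+\rho)$, the sum of the four inequalities implies
\[
(C+\rho)\|(x^+,T^+)-w(z)\|_*^2\le C\|(x,T)-w(z)\|_*^2+8\delta .
\]
Iterate this $I$ times. The accumulated error is at most $8\delta/\rho$, and $(1+\rho/C)^{-I}\le2^{-8}$ because $C\ge\rho$. Taking square roots proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:smooth}}
Let $R_k:=\|\hat\phi_k-\phi_k\|$, $e_k:=\|(\phi_{k+1},T_{k+1})-w(\phi_k)\|_*$ and $E:=\|(\phi_0,T_0)-w(\phi_0)\|_*$.

We first show that $\rho E^2\le3\Delta$. The definition of $\hat\phi_0$ gives $\rho R_0^2\le\Delta$. For $\hat T:=T^*(\hat\phi_0)$, the saddle property gives $\cL(\phi_0,\hat T)\ge F_{\phi_0}(\hat\phi_0,\hat T)\ge\inf\cV$. Comparing both $T_0$ and $\hat T$ with $T^*(\phi_0)$ by strong concavity, we get
\[
\frac\mu2\|T_0-\hat T\|_\nu^2\le2\big(\cV(\phi_0)-\cL(\phi_0,T_0)\big)+2\big(\cV(\phi_0)-\inf\cV\big)\le2\Delta .
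\]
Adding the two estimates gives the bound on $E$.

Since $\|\phi_{k+1}-\phi_k\|\le e_k+R_k$, Lemmas \ref{lem:saddle} and \ref{lem:inner} give
\[
e_0\le\tfrac1{16}E+\sqrt{8\delta/\rho},\qquad e_{k+1}\le\tfrac1{16}(3e_k+2R_k)+\sqrt{8\delta/\rho}.
\]
Therefore $13|e|\le E+2|R|+16\sqrt{8K\delta/\rho}$. Squaring yields
\[
\rho|e|^2\le\tfrac3{169}\big(3\Delta+4\rho|R|^2+2048K\delta\big)\le\Delta+\tfrac\rho2|R|^2+37K\delta .
\]
Summing \eqref{eq:env} gives $\rho|R|^2\le\Delta+\rho|e|^2$. Hence $\frac\rho2|R|^2\le2\Delta+37K\delta$, and
\[
\frac1K\sum_{k<K}\|\nabla\cV_{1/2\rho}(\phi_k)\|^2\le\frac{16\rho\Delta}K+296\rho\delta\le\varepsilon^2 .
\]
Finally, $I=\cO(A/\rho)$. So $KI=\cO(A\Delta\varepsilon^{-2})$ and $KIJ\le KI+\cO(KL^2/(\rho\delta))$, which are the stated counts. \qed

\section{Proofs for Section \ref{sec:impl}}

\subsection*{Proof of Proposition \ref{prop:sim}}
Write $g:=\nabla_\xi\ell(\phi,\cdot)$. We first show that, for any $T\in L^2(\bP)$, one JKO step determines $g\circ T$ to within $2\epsilon'$ in $L^2(\bP)$. Take a step from $\Q:=T_\#\bP$ with
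\[
\gamma^{-1}=\lambda+\beta\big(\epsilon'+\beta+\lambda\cW_2(\Q,\bP)\big)/\epsilon'.
\]
Put $\Gamma_0:=-g+\lambda(\id-T_{\Q^+}^\bP)$. The coupling $(\id+v,T_{\Q^+}^\bP)_\#\Q^+$ shows that
\[
-\cH(\phi,(\id+v)_\#\Q^+)\le-\cH(\phi,\Q^+)+\langle\Gamma_0,v\rangle_{\Q^+}+\tfrac{\beta+\lambda}2\|v\|_{\Q^+}^2 .
\]
So the strong subgradient in \eqref{eq:fo} must equal $\Gamma_0$. The known field
\[
g_1:=\lambda(\id-T_{\Q^+}^\bP)+\gamma^{-1}(\id-T_{\Q^+}^\Q)
\]
therefore satisfies $\|g_1-g\|_{\Q^+}\le\epsilon'$. With $w:=\cW_2(\Q^+,\Q)$, this implies $w/\gamma\le\epsilon'+\beta+\lambda(w+\cW_2(\Q,\bP))$, and hence $\beta w\le\epsilon'$. Let $X\sim\Q^+$, $Y:=T_{\Q^+}^\Q(X)$ and $g_2(y):=\E[g_1(X)\mid Y=y]$. By Jensen's inequality,
\[
\|g_2\circ T-g\circ T\|_\bP=\|g_2-g\|_\Q\le\big(\E\|g_1(X)-g(Y)\|^2\big)^{1/2}\le\epsilon'+\beta w\le2\epsilon'.
\]

To compute $\Map(\phi,\bar T)$, set $v_0:=0$ and $T^i:=(v_i+\lambda\,\id+B\bar T)/(\lambda+B)$, and let $v_{i+1}$ be the above estimate of $g\circ T^i$. The gradient of the objective \eqref{eq:map} at $T^i$ is $g\circ T^i-v_i$. Its norm $\eta_i$ satisfies $\eta_0\le\beta$ and
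\[
\eta_{i+1}\le2\epsilon'+\beta\|T^{i+1}-T^i\|_\bP\le2\epsilon'+\tfrac\beta B(\eta_i+2\epsilon')\le3\epsilon'+\tfrac\beta B\eta_i .
\]
Thus $\eta_j\le6\epsilon'+\beta(\beta/B)^j$.

In Theorem \ref{thm:smooth}, $B$ is of order $\varepsilon^{-2/(2r-1)}$. Take $j=\lceil r\rceil$ and $\epsilon'=\sqrt{\mu\delta}/12$. Then $\beta(\beta/B)^j=o(\varepsilon)$, so for small $\varepsilon$ we have $B\ge2\beta$ and $\eta_j\le\sqrt{\mu\delta}$, as required. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection*{An Auxiliary Lemma on Monotone Fronts}
Given an integer $N\ge1$, let $a:=4\varepsilon/\sqrt N$, $n:=\lfloor a^{-2}\rfloor$ and
\[
\cX:=\{x\in\R^n:a\ge x_1\ge\dots\ge x_n\ge0\}.
\]
Then $Na^2=16\varepsilon^2$ and $\|x\|\le1$ on $\cX$. For small $\varepsilon$, we have $n-N\ge N/(32\varepsilon^2)$.

Let $E_k$ set all coordinates after the $k$th to zero. Since $E_k\cX\subseteq\cX$, projection onto $\cX$ does not raise levels. With the convention $x_i:=a$ for $i\le0$, define
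\[
p_j(x):=x_{j-1}-x_j,\qquad c_j(x):=\max_{0\le i\le j}\Big\{x_i-x_j-\frac{a(j-i)}{8N}\Big\}.
\]
On $\cX$, the vector $p(x)=(p_1(x),\dots,p_n(x))$ is nonnegative with sum at most $a$. The two instances are built on
\[
h_1(x):=25N^2\|p(x)\|^2,\qquad h_2(x):=\max_{0\le j\le n}c_j(x).
\]

\begin{lemma}[No stationary point of low level]\label{lem:front}
Let $h=h_1$, or let $h=h_2$ and $Na\le1/8$. Let $\cV$ be continuous and $1$-weakly convex on $\cX$, with $|\cV(x)+\frac12\|x\|^2-h(x)|\le\varepsilon^2/4$ for all $x\in\cX$. Then no $\phi\in\cX$ of level at most $n-N$ is $\varepsilon$-stationary.
\end{lemma}

\begin{proof}
Suppose that $\phi$ is such a point, and let $x:=\hat\phi$. Then $\|x-\phi\|\le\varepsilon/2$, and so $\sum_{i>n-N}x_i^2\le\varepsilon^2/4$. Since $x$ minimizes the $1$-strongly convex function $\cV+\|\cdot-\phi\|^2$,
\begin{equation}\label{eq:nearstat}
\cV(x)-\cV(y)\le\tfrac12\|y-x\|^2+\varepsilon\|y-x\|\qquad(y\in\cX).
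\end{equation}
Define the shifts $x^{(j)}\in\cX$ by $x^{(j)}_i:=x_{i-j}$. The vector $x^{(j)}-x$ is nonnegative, and its coordinates sum to at most $ja$.

\emph{Case 1: $x_{i-N}-x_i\le a/2$ for all $i$.} We advance the front by taking $y:=x^{(N)}$. Then $\|y-x\|^2\le\frac a2\cdot Na=8\varepsilon^2$, so the right side of \eqref{eq:nearstat} is at most $(4+\sqrt8)\varepsilon^2<7\varepsilon^2$. Shifting prepends zeros to $p(x)$ and discards its last entries, so it increases neither $h_1$ nor $h_2$. Also $\|y\|^2-\|x\|^2\ge Na^2-\varepsilon^2/4$. The left side of \eqref{eq:nearstat} is therefore at least $(8-\frac18-\frac12)\varepsilon^2>7\varepsilon^2$, a contradiction.

\emph{Case 2: $x_{i-N}-x_i>a/2$ for some $i$.} We flatten the front by taking $y:=\frac1{8N}\sum_{j=0}^{8N-1}x^{(j)}$. Then $\|y\|\ge\|x\|$ and $\|y-x\|^2\le a\cdot4Na=64\varepsilon^2$, so the right side of \eqref{eq:nearstat} is at most $40\varepsilon^2$. Every $p_j(y)$ is at most $a/(8N)$. Hence
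\[
\|p(y)\|^2\le\frac{a^2}{8N},\qquad\|p(x)\|^2\ge\frac{a^2}{4N},\qquad h_2(y)=0,\qquad h_2(x)\ge\frac{3a}8 .
\]
For either choice of $h$, we obtain $h(x)-h(y)\ge3Na^2=48\varepsilon^2$. The left side of \eqref{eq:nearstat} then exceeds $47\varepsilon^2$, again a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}(i)}
\emph{The instances.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\Psi(z):=\chi(\|z\|^2)z$, so that $\|\Psi(z)\|\le\min\{2,\|z\|\}$. Take $m=d=2n+S$. Let $U$ and $W$ be $d\times n$ matrices with orthonormal columns $u_j$ and $w_j$. Let $\bP$ be uniform on the ball of radius $\varepsilon^2/4$ about $0$, and put
\[
\Phi:=U\cX,\qquad\ell(\phi,\xi):=-\tfrac12\|\phi\|^2+g(U^\top\phi,\xi),\qquad g(x,\xi):=\langle Wp(x),\Psi(10N\xi)\rangle .
\]
The map $p$ is affine and $2$-Lipschitz. So $\ell(\cdot,\xi)$ is $1$-weakly convex and $5$-Lipschitz on $\Phi$. Since $|g|\le2a$ for $x\in\cX$, the loss is bounded and $\Delta\le\frac12+8a\le1$.

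For a unit vector $w$, the restriction of $\langle w,\Psi\rangle$ to a unit-speed line is an affine function times $\chi$ of a quadratic. On $\{\|z\|\le2\}$, these two polynomials and their derivatives are bounded by absolute constants. By polarization, every derivative of $\langle w,\Psi\rangle$ has operator norm bounded independently of $d$. Hence there is $C_r\ge1$, depending only on $r$, such that $C_ra(10N)^r$ bounds the gradient and the Hessian of $g(x,\cdot)$, as well as its constant in Assumption \ref{ass:smooth}. Choose
\[
N:=\big\lfloor(4\cdot10^rC_r\varepsilon)^{-2/(2r-1)}\big\rfloor,
\]
so that $C_ra(10N)^r\le1$. Then the instance is standard and $\beta=1$.

We have $g(x,z)-\|z\|^2\le10N\|p(x)\|\|z\|-\|z\|^2\le h_1(x)$. Equality holds at $z=5NWp(x)$, because there $\|10Nz\|\le50N^2a\le1$. Since $g(x,\cdot)$ is $1$-Lipschitz, \eqref{eq:pointwise} gives
\[
|\cV(Ux)+\tfrac12\|x\|^2-h_1(x)|\le\varepsilon^2/4 .
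\]
As $U$ is an isometry, Lemma \ref{lem:front} shows that $\phi\in\Phi$ is not $\varepsilon$-stationary if $U^\top\phi$ has level at most $n-N$.

\emph{The resisting oracle.} We choose the columns while the method runs. After $k$ steps, $u_1,\dots,u_k$ and $w_1,\dots,w_k$ are fixed. Each new $u_j$ is chosen orthogonal to the earlier ones and to all parameter vectors submitted so far. Each new $w_j$ is chosen orthogonal to the earlier ones and to $\E_\Q\Psi(10N\xi)$ for every $\Q$ used so far in a subgradient call. The dimension is large enough for both choices.

We check that the answers given after $k$ steps do not depend on columns chosen later. For any submitted $\phi$, the vector $U^\top\phi$ has level at most $k$.
\begin{itemize}
\item The projection $\proj_\Phi\phi=U\proj_\cX(U^\top\phi)$ involves only $u_1,\dots,u_k$.
\item For a subgradient call, $\E_\Q g(U^\top\cdot,\xi)=\sum_{j\le k}p_j(U^\top\cdot)\langle w_j,\E_\Q\Psi(10N\xi)\rangle$ involves only fixed columns. We return its gradient minus $\phi$.
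\item For the next step at $\phi$, we fix $u_{k+1}$ and $w_{k+1}$. Since $p_j(U^\top\phi)=0$ for $j>k+1$, the whole function $\ell(\phi,\cdot)$ is now determined, and with it the exact JKO or map step.
\end{itemize}
When the method stops, we choose the remaining columns in the same way, treating its outputs as submitted vectors. If it made at most $n-N$ steps, no output is $\varepsilon$-stationary. Finally, $n-N\ge N/(32\varepsilon^2)\ge c_r\varepsilon^{-4r/(2r-1)}$. \qed

\subsection*{Proof of Theorem \ref{thm:lower}(ii)}
\emph{The instance.} Let $N:=\lfloor(32\varepsilon)^{-2}\rfloor$, so that $Na\le1/8$ and $n-N\ge c\varepsilon^{-4}$. Let $\Phi:=\cX$ and $s:=\varepsilon/(4\sqrt n)$. Let $\bP_j$ be uniform on an interval $I_j\subset(-s,0)$, where $I_1,\dots,I_n$ are disjoint and ordered from left to right. With $Y:=\{y:1\ge y_1\ge\dots\ge y_n\ge-1\}$, define
\begin{align*}
f_j(x,t)&:=\min\{p_j(x)t,\ (c_j(x)-c_{j-1}(x))t\},\\
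g(x,\xi)&:=\max_{y\in Y}\sum_{j=1}^n\big[f_j(x,y_j)-a(y_j-\xi_j/s)_+\big],\\
\ell(x,\xi)&:=-\tfrac12\|x\|^2+g(x,\xi).
\end{align*}
The maximand is jointly concave in $(y,\xi)$ and Lipschitz in $\xi$. So $g(x,\cdot)$ is concave and Lipschitz.

We have $c_0=0$ and $c_j=(c_{j-1}+p_j-\frac a{8N})_+$, so $c_j-c_{j-1}\le p_j$ on $\cX$. Thus $f_j(x,t)=p_j(x)t$ for $t\le0$, and $f_j(x,t)=(c_j(x)-c_{j-1}(x))t$ for $t\ge0$. For $y\in Y$ and $y_{n+1}:=0$, summation by parts gives
\[
\sum_jf_j(x,y_j)=\sum_j\big[(y_j)_+-(y_{j+1})_+\big]c_j(x)-\sum_j(-y_j)_+\,p_j(x).
\]
The weights in the first sum on the right are nonnegative and add up to at most $1$. Each $c_j$ is convex and $\sqrt2$-Lipschitz. The second sum is affine in $x$, and its gradient has $\ell_1$ norm at most $2$ because $y$ is monotone. Hence $g(\cdot,\xi)$ is convex and $4$-Lipschitz on $\cX$.

The same identity shows that $g(x,\xi)\le h_2(x)\le a$. The vectors $y=(1,\dots,1,0,\dots,0)$ show that $g(x,s\mathbf 1)=h_2(x)$. On the support of $\bP$, we have $\|s\mathbf 1-\xi\|^2\le4ns^2=\varepsilon^2/4$, and the choice $y=-\mathbf 1$ gives $g\ge-a$. So $\Delta\le\frac12+4a\le1$ and the instance is standard. By \eqref{eq:pointwise}, Lemma \ref{lem:front} applies with $h=h_2$.

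It remains to show that, for $x$ and $\Q$ of level at most $k<n$, a JKO step can be answered at level at most $k+1$, and a subgradient call at level at most $k$.

\emph{JKO steps.} For $j\ge k+2$ we have $p_j(x)=0$. The $j$th term of the maximand is then largest at $y_j=-1$, and this choice does not constrain the earlier coordinates. So, for some function $\bar g$,
\[
g(x,\xi)=\bar g(\xi_1,\dots,\xi_{k+1})-a\sum_{j\ge k+2}(-1-\xi_j/s)_+ .
\]
The objective in \eqref{eq:jko} is upper semicontinuous for weak convergence, and its superlevel sets have bounded second moments. It therefore has a maximizer, also for $\gamma=\infty$. Replace this maximizer by the product of its marginal on the first $k+1$ coordinates with $\bP_{k+2}\otimes\dots\otimes\bP_n$. The last sum now vanishes, so the expected loss does not decrease. The distances to $\bP$ and to $\Q$ become the distances between the corresponding marginals, so they do not increase. We obtain an exact step of level at most $k+1$.

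\emph{Subgradient calls.} We claim that
\begin{equation}\label{eq:trunc}
g(E_kx',\xi)\le g(x',\xi)\quad\text{for all }x'\in\cX\text{ and all }\xi\text{ with }\xi_j\in I_j\text{ for }j>k .
\end{equation}
Let $y$ attain $g(E_kx',\xi)$, and put $t:=\min\{y_{k+1},\xi_{k+1}/s\}\in[-1,0)$. We have $p_{k+1}(E_kx')=x'_k\le a$ and $p_j(E_kx')=0$ for $j>k+1$. So the terms with $j>k$ contribute at most
\[
x'_ky_{k+1}-a(y_{k+1}-\xi_{k+1}/s)_+\le x'_kt .
\]
Now evaluate the maximand for $x'$ at $(y_1,\dots,y_k,t,\dots,t)\in Y$. The terms with $j\le k$ are unchanged, since they depend only on $x'_1,\dots,x'_k$. For $j>k$, the ordering of the intervals gives $t\le\xi_j/s$, so there is no penalty. These terms contribute $t(x'_k-x'_n)\ge x'_kt$. This proves \eqref{eq:trunc}.

The convex $4$-Lipschitz function $\psi:=\E_\Q g(\cdot,\xi)$ has a subgradient $\zeta$ at $x$ with $\|\zeta\|\le4$. Since $\Q$ has level at most $k$ and $x=E_kx$, inequality \eqref{eq:trunc} gives
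\[
\psi(x')\ge\psi(E_kx')\ge\psi(x)+\langle E_k\zeta,x'-x\rangle\qquad(x'\in\cX).
\]
So $E_k\zeta-x$ satisfies \eqref{eq:subgrad}, has norm at most $5$, and has level at most $k$.

Projections do not raise levels either. By induction, every output of a zero-respecting method after $k$ JKO steps has level at most $k$. By Lemma \ref{lem:front}, more than $n-N\ge c\varepsilon^{-4}$ steps are needed. \qed

\end{document}
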